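# Transfer Learning with Multiple Pretrained Neural Networks: The Overparameterization Bias Is an Analytic Filter and Can Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning from $m$ pretrained models whose architectures and training procedures are unknown. Each source task has anisotropic Gaussian inputs in dimension $d$, labels that depend on a few directions, and $O(d)$ examples. We require training to be rotation equivariant. This holds for fully connected networks of any depth and width, trained by SGD from a Gaussian initialization for any number of steps.

We prove that, on any interval filled by the covariance spectrum, the bias of every such learner is asymptotically an *analytic* spectral filter. A learner that captures any part of the signal on that interval therefore cannot erase a band of it. This leads to a debiasing method that uses only the pretrained models, unlabeled source inputs, and a number of target labels that may grow arbitrarily slowly. For related single-index sources and a spectrum without gaps or atoms, the method approaches the Bayes error as $m$ grows, provided that each network beats the constant predictor by a fixed margin. We give a polynomial rate in $m$ and show that its exponent is nearly optimal.

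## 1 Introduction

A model trained on few examples per input dimension makes two kinds of error. One is particular to its dataset and averages out over independently trained models. The other is systematic and does not. The second kind, the *overparameterization bias*, limits what a collection of pretrained models can offer a new task.

Boharon and Dar (2026) analyzed this bias for minimum $\ell_2$-norm linear regression. With isotropic inputs it is a known scalar factor, and they proved that undoing it makes transfer consistent when the task relation operators are identities. They left three cases open: anisotropic source inputs, unknown task relations, and neural networks. For linearized networks they suggested that the correction would be spectral. For general networks no formula describes the trained model, so it is unclear what there is to undo.

This paper asks: *What form can the bias of a trained neural network take? Can it destroy information that no number of models will restore? Can it be removed without knowing how the networks were trained?*

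We answer these questions in the same high-dimensional regime, for Gaussian source inputs and multi-index labels. We do not analyze training dynamics. We use only their rotation symmetry and the fact that each source has $O(d)$ examples.

First, **the bias of every rotation-equivariant learner is a spectral filter of the input covariance, and the filter is analytic on every interval that the spectrum fills** (Theorem 4.1). The bounds do not depend on architecture, loss, training time, or the amount of feature learning.

Analyticity restricts what a learner can lose. **A learner that is weakly correlated with the signal retains almost every spectral component of it** (Theorem 4.2).

Our debiasing method splits the features of each model into spectral bands and lets the target data recombine them. Its excess error decays polynomially in $m$ (Theorem 5.1). For single-index sources it needs only black-box predictions. **Networks that beat the constant predictor by any fixed margin can be combined into a consistent target predictor, without their training data** (Corollary 5.3). The sources may differ in covariance, link, sample size and algorithm, and may relate to the target through unknown random projections.

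Finally, no method can improve our exponent by more than a doubly logarithmic factor in the strength of the sources. If the spectrum has atoms, consistency can be impossible (Theorem 5.4).

## 2 Related Works

**Transfer from Multiple Linear Models:** The closest work is Boharon and Dar (2026), which builds on Dar et al. (2024). Singh and Diggavi (2025) combine representations from underparameterized linear sources. Dobriban and Sheng (2020) and Lecoiu et al. (2026) optimize scalar-weighted averages of ridge and spectral shrinkage estimators. These analyses specify the source estimator and use its closed form. Input covariances are also used to merge networks in practice (Jin et al., 2023).

**The Overparameterization Bias:** Least squares and other functions of the sample covariance are known to act as filters of the population covariance (Ledoit and Péché, 2011; Hastie et al., 2022; Han and Xu, 2023; Stark et al., 2026). Convex regularized estimators can be debiased using their training residuals (Bellec and Zhang, 2023). For networks, precise asymptotics cover settings such as one gradient step (Ba et al., 2022) or bounded width and training time (Celentano et al., 2021). We know of no earlier analyticity or debiasing theorem for arbitrary equivariant learners with anisotropic inputs.

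**Symmetry of Training:** Rotation equivariance of gradient training is well known and has been used for lower bounds (Ng, 2004; Li et al., 2021). Maennel et al. (2020) used it to show that, under random labels, the covariance of the first-layer weights shares the eigenvectors of the input covariance. They observed empirically that the eigenvalues are related by a smooth function. We prove a regularity statement of this kind for the learned signal. Our proof borrows the Gaussian conditioning step behind bidiagonal matrix models (Dumitriu and Edelman, 2002) and Bolthausen's (2014) iteration.

## 3 Problem Formulation and Notations

For a symmetric matrix $\Sigma$, let $\Pi_I=\Pi_I(\Sigma)$ project onto the eigenvectors with eigenvalues in $I$. For a matrix $U$ with $r$ columns and a function $h$ with values in $\mathbb R^r$ or $\mathbb R^{r\times r}$, define
$$h[\Sigma,U]=\sum_{\lambda}\Pi_{\{\lambda\}}\,U\,h(\lambda),\qquad \nu_{\Sigma,U}(I)=U^T\Pi_IU .$$
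Then $\|h[\Sigma,U]\|_F^2=\int\operatorname{tr}(h^T\,d\nu_{\Sigma,U}\,h)$. For $r=1$, $h[\Sigma,u]=h(\Sigma)u$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\Rightarrow$ for weak convergence. Throughout, $\Lambda\ge1$ is a constant.

**Source tasks' definitions.** Source $j\in\{1,\dots,m\}$ has inputs $z\sim\mathcal N(0,\Sigma_j)$ in $\mathbb R^d$. The conditional law of its label $v$ depends on $z$ only through $U_j^Tz$, where $U_j\in\mathbb R^{d\times r}$ has orthonormal columns. This law is otherwise arbitrary and unknown.

A randomized procedure turns $\tilde n_j$ i.i.d. examples into a *feature subspace* $\mathcal F_j\subset\mathbb R^d$ of dimension at most $R$, with orthogonal projector $P_j$. The sources are independent. For a linear model, $\mathcal F_j$ is the span of its weight vector. For a network, it can be a leading right singular subspace of the first layer, or the span of the black-box probe in Section 5.2.

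**Assumption 3.1 (Equivariance).** For every dataset and orthogonal matrix $O$, replacing each input $z$ by $Oz$, with the labels fixed, changes the law of $\mathcal F_j$ to that of $O\mathcal F_j$.

Consider a network $\Phi(Wz;w)$ whose first layer $W$ is initialized with i.i.d. centered Gaussian entries, independently of $w$. The substitution $(z,W)\mapsto(Oz,WO^T)$ preserves all activations and the law of the initialization. It multiplies the gradient in $W$ on the right by $O^T$. By induction it commutes with SGD, including momentum, weight decay and early stopping. Coordinatewise optimizers such as Adam are not equivariant, but any algorithm becomes so if a uniformly random rotation is prepended to the model.

**Assumption 3.2 (Asymptotic setting).** We let $d\to\infty$ with $m,r,R$ fixed, $\tilde n_j\le\Lambda d$ and $\|\Sigma_j\|\le\Lambda$. The eigenvalue distribution of $\Sigma_j$ converges weakly to $\varrho_j$, and $\nu_{\Sigma_j,U_j}\Rightarrow\varrho_jI_r$.

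The last condition holds almost surely when $U_j$ is uniformly distributed, as under an isotropic Gaussian prior. We treat all task parameters as fixed.

**Assumption 3.3 (The spectrum fills an interval).** There are constants $D\ge1$ and $\varepsilon_0\in[0,\frac12]$, and closed intervals $J_j\subset[1/D,\Lambda]$, such that $\varrho_j(J_j)\ge1-\varepsilon_0$ and the restriction of $\varrho_j$ to $J_j$ has a density between $1/D$ and $D$.

**Assumption 3.4 (Weak learning).** For some $\delta\in(0,1)$ and every $j$,
$$\limsup_{d\to\infty}\mathbb E\|U_j-P_jU_j\|_F^2\le1-\delta .$$

For $r=1$, this asks only that the expected squared cosine between the true direction and $\mathcal F_j$ be at least $\delta$ asymptotically. For any $r$, allowing $\delta=0$ would let $\mathcal F_j$ miss a direction entirely. We write $\ell=\log(e/\delta)$.

**Target task definition.** The target has $y=g(\beta^Tx)+\epsilon$, where $\beta\in\mathbb R^{d\times r}$ and $\|\beta\|\le1$. The unknown link $g$ is $\Lambda$-Lipschitz with $|g(0)|\le\Lambda$. The input need not be Gaussian: we assume only $\mathbb E(w^Tx)^4\le\Lambda$ for unit vectors $w$. The noise is centered, independent of $x$, and has variance $\sigma_\epsilon^2$.

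We observe $n$ i.i.d. target examples, independent of the sources, where $n\to\infty$ arbitrarily slowly. The expected test error of a predictor $\hat f$ is $\mathcal E=\mathbb E(\hat f(x)-y)^2$, and the Bayes error is $\sigma_\epsilon^2$.

We measure the task relation by
$$\mathcal R_m=\limsup_{d\to\infty}\ \min_{\|C_j\|_F\le\Lambda}\Big\|\beta-\frac1m\sum_{j=1}^mU_jC_j\Big\|_F^2 .\tag{1}$$
This is the error of an oracle that averages the *true* source parameters.

In the model of Boharon and Dar, $U_j$ is the direction of $H_j\beta+\eta_j$, with independent isotropic noises $\eta_j$. Suppose the $H_j$ are identities, or independent uniformly random projections of rank proportional to $d$. The source parameters are then independent, with means proportional to $\beta$. So $\mathcal R_m=O(1/m)$ almost surely, for a suitable $\Lambda$.

### 3.1 The Proposed Transfer Learning with Spectral Debiasing

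We use positive semidefinite estimates $\hat\Sigma_j$, independent of the target examples, with $\|\hat\Sigma_j-\Sigma_j\|\to0$ in probability. The sample covariance of $\omega(d)$ unlabeled source inputs suffices.

**Algorithm 1.**

1. For each $j$, partition $[0,\|\hat\Sigma_j\|]$ into $m$ intervals $I_{j1},\dots,I_{jm}$ of equal length.
2. Form the subspace $\mathcal S=\sum_{j,k}\Pi_{I_{jk}}(\hat\Sigma_j)\,\mathcal F_j$, of dimension at most $Rm^2$. Let $P_{\mathcal S}$ be its orthogonal projector.
3. Return $x\mapsto\hat F(P_{\mathcal S}x)$, where $\hat F$ minimizes the squared error on the target examples among $\Lambda$-Lipschitz functions $F:\mathcal S\to\mathbb R$ with $|F(0)|\le\Lambda$.

Step 3 is a convex problem. The algorithm does not use the source sample sizes, the links, the task relations, or $\delta$. We denote its expected test error by $\mathcal E_{\rm TL}$.

## 4 The General Case: The Bias of an Arbitrary Equivariant Learner

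We fix one source and drop its index. The matrix $PU$ is the part of the signal that the model has captured. Its mean describes what survives averaging over many such models. Unless stated otherwise, $c,C>0$ depend only on $r,\Lambda,D$.

**Theorem 4.1 (The bias is an analytic filter).** *Under Assumptions 3.1–3.3, every subsequence of dimensions has a further subsequence along which*
$$\big\|\Pi_J\,\mathbb E[PU]-h[\Sigma,\Pi_JU]\big\|_F\to0\tag{2}$$
*for some $h:J\to\mathbb R^{r\times r}$. The function $h$ extends holomorphically, with $\|h\|\le C$, to an ellipse containing all complex points within distance $c$ of $J$.*

The proof is in Appendix B. Subsequences are needed because the learner may change arbitrarily with $d$.

The proof has two ingredients. With $O(d)$ examples, a learner can barely distinguish directions with nearby eigenvalues, so its mean is close to a filter. Next, conditioning the data on the signal directions leaves a problem of the same kind, with a noisier signal in place of $U$. Each repetition of this step raises the degree of a polynomial approximation by one and shrinks its error by a fixed factor. Geometric approximation by polynomials implies analyticity.

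For minimum-norm regression, the filter is known to be a multiple of $\lambda/(\lambda+\lambda_*)$ for some $\lambda_*>0$, and no scalar inverts it. A general filter may also change sign or vanish. The next theorem shows that it is rarely small.

**Theorem 4.2 (No band is erased).** *If Assumption 3.4 also holds and $\varepsilon_0\le\delta/2$, then the filter in Theorem 4.1 satisfies*
$$\varrho\{\lambda\in J:\sigma_{\min}(h(\lambda))\le t\}\le C\,t^{c/\ell},\qquad 0<t\le1 .$$

The proof is in Appendix C.

## 5 Spectral Debiasing Restores the Multi-Model Benefits

### 5.1 Test Error of Debiased Transfer Learning

**Theorem 5.1 (Main theorem).** *Under Assumptions 3.1–3.4 with $\varepsilon_0\le\delta/2$, for every $m$,*
$$\limsup_{d\to\infty}\mathcal E_{\rm TL}\le\sigma_\epsilon^2+C_0(\mathcal R_m+\varepsilon_0)+C\,m^{-c/\log(e/\delta)},\tag{3}$$
*where $C_0$ depends only on $r$ and $\Lambda$.*

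The proof, in Appendix D, applies a regularized inverse of each filter. This lowers the bias and raises the variance, and averaging over the sources brings the variance back down. The inverse filters are unknown, but they are regular enough that the resulting average lies close to $\mathcal S$.

Isotropic inputs are outside Assumption 3.3 but are simpler. Invariance under the rotations that fix $U$ gives $\mathbb E[PU]=Uh$ with the constant matrix $h=\mathbb E[U^TPU]\succeq(\delta-o(1))I_r$. Taking $\phi=h^{-1}$ in Appendix D gives (3) with $\varepsilon_0=0$ and last term $C/(m\delta^2)$.

### 5.2 Black-Box Pretrained Networks

For single-index sources, a useful feature can be extracted from predictions alone. Let $\hat f$ be a pretrained predictor. Draw fresh unlabeled source inputs $z_0,\dots,z_d$ and set
$$p=\frac1d\sum_{i=1}^dz_i\,\hat f\Big(\frac{z_0+z_i}{\sqrt2}\Big),\qquad\mathcal F=\operatorname{span}(p).\tag{4}$$
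Call training equivariant if rotating the training inputs by $O$ changes the law of $\hat f$ to that of $\hat f(O^T\cdot)$. In that case $\mathcal F$ satisfies Assumption 3.1, with the $d+1$ new inputs counted in $\tilde n$.

**Proposition 5.2.** *Let $r=1$, $U=u$, $\|\Sigma\|\le\Lambda$ and $u^T\Sigma u\ge1/\Lambda$, and put $s=u^Tz/\sqrt{u^T\Sigma u}$. Suppose $\mathbb E[v\mid z]=g_{\rm src}(s)$, where $g_{\rm src}$ lies in a fixed compact set $\mathcal G\subset L^2(\mathcal N(0,1))$. Suppose that on a fresh source example*
$$\mathbb E\hat f(z)^2\le\Lambda,\qquad\operatorname{Cov}(\hat f(z),v)\ge\Delta>0 .\tag{5}$$
*Then (4) satisfies Assumption 3.4 with $\delta>0$ depending only on $\mathcal G,\Lambda,\Delta$.*

The proof is in Appendix E. No smoothness of the network is needed, and the link may have no linear component. If the source test error is at most $\operatorname{Var}(v)-2\Delta$, then the covariance is at least $\Delta$ and $\mathbb E\hat f^2\le4\mathbb Eg_{\rm src}^2$. So (5) holds for a suitable $\Lambda$.

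### 5.3 Consistency

**Corollary 5.3.** *Consider a sequence of sources satisfying Assumptions 3.1 and 3.2. Suppose they have a common limit $\varrho$ with a positive continuous density on an open interval of full mass, and that $\mathcal R_m\to0$. Suppose also that either Assumption 3.4 holds with a common $\delta$, or the subspaces are the probes (4) and the hypotheses of Proposition 5.2 hold with common constants. Then*
$$\lim_{m\to\infty}\limsup_{d\to\infty}\mathcal E_{\rm TL}=\sigma_\epsilon^2 .$$

*Proof.* For each $\varepsilon_0\in(0,\delta/2]$, Assumption 3.3 holds on a compact subinterval with some $D$. Let $m\to\infty$ in (3), and then let $\varepsilon_0\to0$. Neither $C_0$ nor the algorithm depends on $D$. ∎

This is the notion of consistency used by Boharon and Dar. The spectral condition includes the covariances $\Sigma_{ik}=q^{|i-k|}$, $0<q<1$, of their anisotropic experiments. By Szegő's theorem, $\varrho$ is then the law of $(1-q^2)/(1-2q\cos\omega+q^2)$ for $\omega$ uniform on $(0,\pi)$.

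### 5.4 Limits of Debiasing

Let $\beta\sim\mathcal N(0,I_d/d)$. Give every source the labels $v=\beta^Tz$, the covariance $\Sigma=\operatorname{diag}(\lambda_i)$, and at most $d/2$ examples. Give the target $n\le d$ examples with $x\sim\mathcal N(0,I_d)$ and $y=\beta^Tx+\mathcal N(0,1)$. Errors are now also averaged over $\beta$.

**Theorem 5.4.** *There is an absolute constant $C$ such that the following holds. For each integer $k\ge1$, there is an equivariant learner of linear predictors that satisfies Assumption 3.4 almost surely, with $\delta=(Ck)^{-k}$, for both spectra below. Every method that uses $m$ of its models and the target data, even knowing $\Sigma$ and the learner, obeys these bounds.*

- *If $\lambda_i=1+i/d$, then $\liminf_d\mathcal E\ge\sigma_\epsilon^2+e^{-5}m^{-1/(2k)}$.*
- *If $\lambda_i=1$ for $i\le d/2$ and $\lambda_i=2$ otherwise, then $\liminf_d\mathcal E\ge\sigma_\epsilon^2+e^{-5}/2$ for every $m$.*

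The proof is in Appendix F. The first part shows that the exponent $c/\ell$ in (3) cannot be raised beyond $O(\log\ell/\ell)$ as $\delta\to0$. The second shows that some assumption on the spectrum is necessary.

## 6 Conclusion

For Gaussian multi-index sources with $O(d)$ examples, rotation symmetry forces the overparameterization bias to be an analytic filter wherever the spectrum fills an interval. On such an interval, weak learning leaves almost every component of the signal recoverable. One band-splitting procedure therefore turns many weak pretrained networks into a consistent target predictor, with no model of how they were trained.

# Appendices

## A Limitations

The source inputs are Gaussian, their covariances must be estimable from unlabeled data, and the labels depend on a bounded number of directions. The results take $d\to\infty$ before $m\to\infty$ and give no rate in $d$. Assumption 3.3 is sufficient, but we do not characterize all spectra that permit debiasing. The black-box criterion is proved for $r=1$; for larger $r$ we assume subspace overlap directly. Task relations for which $\mathcal R_m$ stays large are not corrected.

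## B Proof of Theorem 4.1

Let $Z\in\mathbb R^{n\times N}$ have i.i.d. rows $z_i\sim\mathcal N(0,\Sigma)$, and let $U\in\mathbb R^{N\times r}$ have orthonormal columns. In this appendix $n$ counts the rows of $Z$.

A bounded measurable map $b=b(Z)\in\mathbb R^N$ is *$U$-equivariant* if $b(ZO^T)=Ob(Z)$ for all orthogonal $O$ with $OU=U$. Let $\mathcal K_L(\Sigma,U)$ be the column span of $U,\Sigma U,\dots,\Sigma^{L-1}U$, with $\mathcal K_0=\{0\}$.

### B.1 Auxiliary Lemma on Narrow Bands

**Lemma B.1.** *Let $\Sigma\succeq aI$ with $a>0$, and let $b$ be $U$-equivariant. If an interval $I$ contains $k\ge r+2$ eigenvalues of $\Sigma$, then*
$$\operatorname{dist}\big(\Pi_I\mathbb Eb,\ \operatorname{col}(\Pi_IU)\big)^2\le\frac{n|I|^2}{a^2(k-r-1)}\,\mathbb E\|\Pi_Ib\|^2 .$$

*Proof.* Put $\mu=\mathbb Eb$. Let $\mathcal V$ be the orthogonal complement of $\operatorname{col}(\Pi_IU)$ in the range of $\Pi_I$. Then $\mathcal V\perp U$, $\dim\mathcal V\ge k-r$, and the distance in question is $\|P_{\mathcal V}\mu\|$.

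Let $A$ be skew-symmetric and supported on $\mathcal V$. Since $e^{tA}$ fixes $U$, the vector $e^{tA}\mu$ is the mean of $b$ under the covariance $e^{tA}\Sigma e^{-tA}$. Differentiating the Gaussian density at $t=0$ gives
$$A\mu=\mathbb E[s_A\,\Pi_Ib],\qquad s_A=-\tfrac12\sum_iz_i^T(A\Sigma^{-1}-\Sigma^{-1}A)z_i .$$
The score $s_A$ is centered and linear in $A$. In an eigenbasis of $\Sigma$,
$$\mathbb Es_A^2=\frac n2\sum_{p,q}A_{pq}^2\frac{(\lambda_p-\lambda_q)^2}{\lambda_p\lambda_q}\le\frac{n|I|^2}{2a^2}\|A\|_F^2 .$$

Take an orthonormal basis $(e_p)$ of $\mathcal V$ and the generators $A^{pq}=e_pe_q^T-e_qe_p^T$ for $p<q$. By the last display, the Gram matrix of their scores has norm at most $n|I|^2/a^2$. Bessel's inequality, applied to each coordinate of $\Pi_Ib$, yields
$$\sum_{p<q}\|A^{pq}\mu\|^2\le\frac{n|I|^2}{a^2}\,\mathbb E\|\Pi_Ib\|^2 .$$
The left side equals $(\dim\mathcal V-1)\|P_{\mathcal V}\mu\|^2$. ∎

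### B.2 Geometric Approximation by Polynomial Filters

Fix $J=[a,a']$ with $0<a<a'$, and put $\kappa=a'/a$. Fix $c_0>0$ and $0<c_1\le c_0/(2\kappa^3)$. Call a sequence $(\Sigma,U,n)$ *regular* if:

- $n\ge N\to\infty$, and the spectrum of $\Sigma$ lies in $J$;
- $\frac1n\sum_i\delta_{\lambda_i(\Sigma)}\Rightarrow\rho$, where $\rho$ has no atoms and $\rho\ge c_0\,d\lambda$ on $J$;
- $\nu_{\Sigma,U}\Rightarrow\nu$, where $\nu\succeq c_1I_r\,d\lambda$ on $J$.

Define
$$C_1=\frac{4a'}{\pi a^3c_1},\qquad\tau^2=\frac{C_1}{C_1+c_0/\kappa}<1 .$$

**Lemma B.2.** *For every $L\ge0$, every regular sequence, and all $U$-equivariant maps $b$ with $\mathbb E\|b\|^2\le1$,*
$$\limsup\operatorname{dist}\big(\mathbb Eb,\mathcal K_L(\Sigma,U)\big)\le\tau^L .$$

*Proof.* The case $L=0$ is Jensen's inequality. Assume the claim for $L$, for all regular sequences. To prove it for $L+1$, pass to a subsequence along which the distance tends to its limsup. We may then pass to further subsequences freely.

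*Step 1: Conditioning on the signal directions.* Define
$$A=U^T\Sigma U,\qquad V=\Sigma UA^{-1}-U,\qquad\Gamma=\Sigma-\Sigma UA^{-1}U^T\Sigma .$$
Then $aI\preceq A\preceq a'I$, $U^TV=0$, $\|V\|\le\kappa$ and $\Gamma U=0$.

On $U^\perp$, the inverse of $\Gamma$ is the compression of $\Sigma^{-1}$. By interlacing, $\Gamma|_{U^\perp}$ has spectrum in $J$ and the same limit $\rho$. Also $\operatorname{col}V\subset\mathcal K_2(\Sigma,U)$, and $\Gamma$ maps $\mathcal K_i(\Sigma,U)$ into $\mathcal K_{i+1}(\Sigma,U)$. Hence
$$\operatorname{col}U+\mathcal K_L(\Gamma,V)\subset\mathcal K_{L+1}(\Sigma,U).\tag{6}$$

Let $S=ZU$. Gaussian regression gives $Z=S(U+V)^T+Y$, where $Y$ has i.i.d. $\mathcal N(0,\Gamma)$ rows and is independent of $S$. Let the columns of $T=T(S)$ be a measurable choice of orthonormal basis of $(\operatorname{col}S)^\perp$. Put
$$Q=V+Y^TS(S^TS)^{-1},\qquad Z'=T^TY .$$
Then $Z=S(U+Q)^T+TZ'$. The matrix $Z'$ has $n-r$ i.i.d. $\mathcal N(0,\Gamma)$ rows and is independent of $(S,Q)$. Given $S$,
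$$Q-V\overset{\rm law}{=}\Gamma^{1/2}\,\Xi\,(S^TS)^{-1/2},\tag{7}$$
where $\Xi$ has i.i.d. standard Gaussian entries.

Let $\bar Q=Q(Q^TQ)^{-1/2}$. For fixed $(S,Q)$, consider the map with values in $U^\perp$ given by
$$b'(Z')=(I-UU^T)\,b\big(S(U+Q)^T+TZ'\big).$$
It is $\bar Q$-equivariant. Indeed, if $O$ fixes both $U$ and $Q$, then replacing $Z'$ by $Z'O^T$ replaces $Z$ by $ZO^T$.

*Step 2: The spectral measure of $V$ has bounded density.* Along a subsequence, $A\to A_\infty$ and $\nu_{\Gamma,V}\Rightarrow\nu_V$.

Put $X=\Sigma UA^{-1/2}=(U+V)A^{1/2}$, so that $\Gamma=\Sigma-XX^T$. For $\operatorname{Im}w>0$, let $G(w)=X^T(\Sigma-w)^{-1}X$. The Woodbury identity gives
$$A^{1/2}\big(-w^{-1}I+V^T(\Gamma-w)^{-1}V\big)A^{1/2}=X^T(\Gamma-w)^{-1}X=(I-G(w))^{-1}-I .$$
We have $\|(I-G)^{-1}\|\le1/\lambda_{\min}(\operatorname{Im}G)$ and $\operatorname{Im}(-1/w)>0$. Therefore
$$\operatorname{Im}V^T(\Gamma-w)^{-1}V\preceq\frac{I}{a\,\lambda_{\min}(\operatorname{Im}G(w))}.$$

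Take $w=x+iy$ with $x\in J$ and $0<y\le|J|/2$. At least one of $[x-y,x]$ and $[x,x+y]$ lies in $J$, so
$$\lim\operatorname{Im}G(w)=A_\infty^{-1/2}\int\frac{\lambda^2y\,d\nu(\lambda)}{(\lambda-x)^2+y^2}\,A_\infty^{-1/2}\succeq\frac{\pi a^2c_1}{4a'}I .$$
The kernel $y/((\lambda-x)^2+y^2)$ is at least $1/(2y)$ on $[x-y,x+y]$. It follows that $\nu_V([x-y,x+y])\preceq2yC_1I$, and so
$$\nu_V\preceq C_1I\,d\lambda.\tag{8}$$

*Step 3: The conditioned problem is regular.* We have $S^TS/n\to A_\infty$ in probability. By (7) and Chebyshev's inequality, for every polynomial $\varphi$,
$$Q^T\varphi(\Gamma)Q\to\int\varphi\,d\nu_V+A_\infty^{-1}\int\lambda\varphi(\lambda)\,d\rho(\lambda)\quad\text{in probability}.$$
Realize all dimensions on one probability space. Along a diagonal subsequence, almost surely $S^TS/n\to A_\infty$ and
$$\nu_{\Gamma,Q}\Rightarrow\nu_Q:=\nu_V+\lambda A_\infty^{-1}\rho\ \succeq\ \nu_V+(c_0/\kappa)I\,d\lambda.\tag{9}$$

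The total mass of $\nu_Q$ is at most $(\kappa^2+\kappa)I\preceq2\kappa^2I$. The limit of $\nu_{\Gamma,\bar Q}$ is therefore at least $\frac{c_0}{2\kappa^3}I\,d\lambda\succeq c_1I\,d\lambda$. Thus $(\Gamma|_{U^\perp},\bar Q,n-r)$ is almost surely regular, with the same constants.

By (8) and (9), neither $\nu_V$ nor $\nu_Q$ has atoms, and
$$\nu_V\preceq\tau^2\nu_Q.\tag{10}$$

*Step 4: Two approximations of the conditional mean.* Let $\mu'=\mathbb E[b'\mid S,Q]$ and $\omega^2=\mathbb E[\|b'\|^2\mid S,Q]$, so that $\mathbb E\omega^2\le1$.

Fix $\eta>0$. Partition $J$ into finitely many equal intervals $I$ with $2|I|/(a^2c_0)\le\eta^2$. For large $n$, each contains at least $c_0n|I|/2+r+1$ eigenvalues of $\Gamma$.

Let $\psi$ be the random step function equal to $(\Pi_I(\Gamma)Q)^+\mu'$ on $I$. Then $\psi[\Gamma,Q]$ is an orthogonal projection of $\mu'$. Summing Lemma B.1 over the intervals gives
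$$\|\mu'-\psi[\Gamma,Q]\|\le\eta\omega,\qquad\|\psi[\Gamma,Q]\|\le\omega.\tag{11}$$

For almost every outcome, the induction hypothesis applies to the sequence $b'/\omega$, read as zero when $\omega=0$. It gives $\mathbb R^r$-valued polynomials $p$ of degree less than $L$ with
$$\|\mu'-p[\Gamma,Q]\|\le(\tau^L+o(1))\omega.$$

The functions $\psi-p$ lie in a fixed finite-dimensional space of piecewise polynomials. On that space, the quadratic forms defined by $\nu_{\Gamma,V}$ and $\nu_{\Gamma,Q}$ converge, because the limit measures have no atoms. The second limit form is positive definite by (9). So (10) implies, almost surely,
$$\|(\psi-p)[\Gamma,V]\|\le(\tau+o(1))\|(\psi-p)[\Gamma,Q]\|\le(\tau^{L+1}+\eta+o(1))\,\omega .$$

By (9) and (11), also $\|\psi\|_\infty\le M\omega$ eventually, where $M^2=2\kappa/(c_0|I|)$. Consequently, the event $\mathcal A$ on which
$$\operatorname{dist}\big(\psi[\Gamma,V],\mathcal K_L(\Gamma,V)\big)\le(\tau^{L+1}+2\eta)\omega,\quad\|\psi\|_\infty\le M\omega,\quad\|(S^TS)^{-1}\|\le\frac2{an}$$
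has probability tending to one.

*Step 5: Averaging.* Decompose
$$\mathbb E\mu'=\mathbb E[1_{\mathcal A^c}\mu']+\mathbb E\big[1_{\mathcal A}(\mu'-\psi[\Gamma,Q])\big]+\mathbb E\big[1_{\mathcal A}\psi[\Gamma,Q-V]\big]+\mathbb E\big[1_{\mathcal A}\psi[\Gamma,V]\big].$$
The first term has norm at most $\mathbb P(\mathcal A^c)^{1/2}\to0$. The second has norm at most $\eta$. The fourth is within $\tau^{L+1}+2\eta$ of the deterministic subspace $\mathcal K_L(\Gamma,V)$.

For the third term, fix a deterministic unit vector $e$. On $\mathcal A$,
$$|e^T\psi[\Gamma,Q-V]|\le M\omega\sum_I\|(Q-V)^T\Pi_I(\Gamma)e\| .$$
By (7), each summand has conditional second moment at most $ra'\|(S^TS)^{-1}\|$ given $S$. By Cauchy–Schwarz, the expectation on $\mathcal A$ is $O(n^{-1/2})$, uniformly in $e$. So the third term tends to zero.

Finally, $\mathbb Eb-\mathbb E\mu'\in\operatorname{col}U$. By (6), the limiting distance from $\mathbb Eb$ to $\mathcal K_{L+1}(\Sigma,U)$ is at most $\tau^{L+1}+3\eta$. Let $\eta\to0$. ∎

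### B.3 From Polynomial Filters to an Analytic Filter

Add examples that the learner ignores, so that it has $n=\lceil\Lambda d\rceil$ inputs $Z$. For a column $u$ of $U$, define
$$b=\mathbb E[\Pi_JPu\mid Z\Pi_J],$$
integrating over the independent block $Z(I-\Pi_J)$, the labels, and the learner's randomness. Then $\|b\|\le1$.

Let $O$ be an orthogonal map of the range of $\Pi_J$ that fixes $\Pi_JU$, extended by the identity. It fixes $U$, so rotating the inputs by $O$ leaves the conditional law of the labels unchanged. By Assumption 3.1, the rotation changes the law of $Pu$ to that of $OPO^Tu=OPu$. Thus $b$ is equivariant with respect to the orthonormalization of $\Pi_JU$.

By Assumptions 3.2 and 3.3, the problem restricted to the range of $\Pi_J$ is regular, with $c_0=1/(\Lambda D)$ and $c_1=c_0/(2\Lambda^3D^3)$. Also $|J|\ge1/(2D)$. Increasing $\tau$ if necessary, we may take $\tau<1$ to depend only on $\Lambda$ and $D$.

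Write the projection of $\mathbb Eb$ onto $\mathcal K_L(\Sigma,\Pi_JU)$ as $p_{L,d}[\Sigma,\Pi_JU]$. Its norm is at most one, and the Gram matrices of the monomials converge to a positive definite limit. So the coefficients of $p_{L,d}$ stay bounded. Along a diagonal subsequence, $p_{L,d}\to p_L$ for every $L$, with $p_0=0$. Lemma B.2 gives
$$\|p_{L+1}-p_L\|_{L^2(\varrho|_J)}\le2\tau^L.$$

We use two classical facts about a scalar polynomial $q$ of degree at most $L$.

- Expansion in Legendre polynomials gives $\sup_J|q|\le(L+1)|J|^{-1/2}\|q\|_{L^2(J)}$.
- Bernstein's inequality gives $|q|\le\xi^L\sup_J|q|$ inside the ellipse whose foci are the endpoints of $J$ and whose semiaxes sum to $\xi|J|/2$, for $\xi>1$.

Let $\Omega$ be this open ellipse for $\xi=\tau^{-1/2}$. Since $\varrho\ge d\lambda/D$ on $J$,
$$\sup_\Omega\|p_{L+1}-p_L\|\le C(L+1)\tau^{L/2}.$$
Hence $p_L$ converges uniformly on $\Omega$ to a holomorphic function $h_u$ with $\|h_u\|\le C$. For every $L$,
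$$\limsup\|\mathbb Eb-h_u[\Sigma,\Pi_JU]\|\le\tau^L+\sup_J\|p_L-h_u\|,$$
and the right side tends to zero as $L\to\infty$. Treating the $r$ columns in turn proves (2). ∎

## C Proof of Theorem 4.2

By (2), Jensen's inequality and Assumption 3.4,
$$\int_J\|h-I\|_F^2\,d\varrho=\lim\|\Pi_J(\mathbb E[PU]-U)\|_F^2\le1-\delta .$$
Since $\varrho(J)\ge1-\delta/2$, some $\lambda_0\in J$ has $\|h(\lambda_0)-I\|_F^2\le1-\delta/2$. Therefore $\sigma_{\min}(h(\lambda_0))\ge\delta/4$.

For a suitable $c$, the function $F=c\det h$ is holomorphic on $\Omega$ and satisfies
$$|F|\le1\text{ on }\Omega,\qquad|F|\le\sigma_{\min}(h)\text{ on }J,\qquad|F(\lambda_0)|\ge e^{-C\ell}.$$

We follow the classical minimum modulus argument (Levin, 1996, Lecture 11). Map $\Omega$ conformally onto the unit disc, sending $\lambda_0$ to $0$. Uniformly in $\lambda_0\in J$, the map is bi-Lipschitz on $J$ and sends $J$ into a disc $|w|\le s<1$. Put $s'=(1+s)/2$.

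By Jensen's formula, $F$ has $k\le C\ell$ zeros $w_i$ in $|w|\le s'$. Divide $F$ by their Blaschke product. The quotient is bounded by one, has no zeros in $|w|\le s'$, and has modulus at least $e^{-C\ell}$ at $0$. Harnack's inequality bounds its modulus below by $e^{-C'\ell}$ on $|w|\le s$.

Cartan's lemma states that $\prod_i|w-w_i|\ge(\eta/e)^k$ outside a family of discs whose radii sum to at most $2\eta$. Outside these discs, the Blaschke product has modulus at least $(\eta/2e)^k$. So, for $0<\eta\le1$, we have $|F|>(c\eta)^{C\ell}$ on $J$ outside a set of length $C\eta$.

Choose $\eta$ with $(c\eta)^{C\ell}=t$ and use $\varrho\le D\,d\lambda$ on $J$. If this $\eta$ exceeds one, the claimed bound is trivial for large enough $C$. ∎

## D Proof of Theorem 5.1

Pass to a subsequence along which $\mathcal E_{\rm TL}$ tends to its limsup and (2) holds for all $m$ sources. Put $B_j=P_jU_j$ and $t=m^{-1/4}$.

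**Inverting one filter.** Drop the index $j$. Let $\chi(\lambda)=\min\{1,\operatorname{dist}(\lambda,J^c)/t\}$ and define
$$\phi=\chi\,h^T(hh^T+t^2I)^{-1}\ \text{ on }J,\qquad\phi=0\ \text{ elsewhere}.$$
Then $\|\phi\|\le1/(2t)$. Cauchy's estimate gives $\|h'\|\le C$ on $J$, so $\phi$ is $C/t^2$-Lipschitz. The matrix $\tilde U=\phi[\Sigma,B]$ satisfies
$$\|\tilde U\|_F\le\frac{\sqrt r}{2t},\qquad\mathbb E\tilde U=(h\phi)[\Sigma,U]+o(1).$$

The symmetric matrix $I-h\phi$ has eigenvalues in $[0,1]$. They are at most $t$ wherever $\chi=1$ and $\sigma_{\min}(h)>\sqrt t$. By Theorem 4.2,
$$\lim\|U-\mathbb E\tilde U\|_F^2=\int\|I-h\phi\|_F^2\,d\varrho\le r\big(\varepsilon_0+2Dt+t^2+Ct^{c/(2\ell)}\big).\tag{12}$$

**Averaging the sources.** Let the matrices $C_j$ attain the minimum in (1), and put $\tilde\beta=\frac1m\sum_j\tilde U_jC_j$. By independence,
$$\mathbb E\|\tilde\beta-\mathbb E\tilde\beta\|_F^2\le\frac{r\Lambda^2}{4t^2m}=\frac{r\Lambda^2}{4\sqrt m}.$$
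By convexity, $\limsup\|\mathbb E\tilde\beta-\frac1m\sum_jU_jC_j\|_F^2$ is at most $\Lambda^2$ times the right side of (12).

**Passing to the bands.** Let $\bar\phi_j$ be the step function that equals, on each $I_{jk}$, the value of $\phi_j$ at its midpoint. The columns of $\bar\phi_j[\hat\Sigma_j,B_j]$ lie in $\mathcal S$.

On the spectrum of $\hat\Sigma_j$, we have $\|\bar\phi_j-\phi_j\|\le C\|\hat\Sigma_j\|/(t^2m)$. Uniform polynomial approximation of $\phi_j$ shows that $\phi_j[\hat\Sigma_j,B_j]-\tilde U_j\to0$ in probability. All these filtered matrices have Frobenius norm at most $\sqrt r/(2t)$. Hence
$$\limsup\mathbb E\|(I-P_{\mathcal S})\tilde\beta\|_F^2\le C/m.$$

Combining the relation error, the bias, the variance and the band error gives
$$\limsup\mathbb E\|(I-P_{\mathcal S})\beta\|_F^2\le4\mathcal R_m+4r\Lambda^2\varepsilon_0+Cm^{-c/\ell}.\tag{13}$$

**Fitting the target.** Condition on $\mathcal S$. Write $f_*(x)=g(\beta^Tx)$ and $\xi=P_{\mathcal S}x$. The function $F_0(\xi)=g(\beta^T\xi)$ is feasible in Algorithm 1, and
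$$\mathbb E_x(F_0(\xi)-f_*(x))^2\le\Lambda^{5/2}\|(I-P_{\mathcal S})\beta\|_F^2.\tag{14}$$

The algorithm minimizes the sample mean of
$$L_F=(F(\xi)-f_*(x))^2-2\epsilon\,(F(\xi)-f_*(x)),$$
whose expectation is the excess error of $F$. For $\eta>0$, the Arzelà–Ascoli theorem gives a finite set of feasible functions that approximates every feasible $F$ pointwise within $\eta(1+\|\xi\|)^2$. Its size depends only on $\eta$, $\Lambda$ and $Rm^2$.

By the fourth-moment assumption, this approximation changes $L_F$ by at most $\eta$ times a random variable with bounded mean that does not depend on $F$. Each $L_F$ also has bounded variance. So the expected supremum over $F$ of the deviation of the sample mean of $L_F$ is $O(\eta)+O_\eta(n^{-1/2})$, uniformly in $d$ and $\mathcal S$.

Let $n\to\infty$ and then $\eta\to0$. The expected excess error of $\hat F$ exceeds that of $F_0$ by at most $o(1)$. Now (13) and (14) give (3). ∎

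## E Proof of Proposition 5.2

Suppose no such $\delta$ exists. Then there are instances satisfying the hypotheses, with $d\to\infty$, for which $|u^Tp|/\|p\|\to0$ in probability. We read this ratio as zero when $p=0$.

Put $f_i=\hat f((z_0+z_i)/\sqrt2)$, so that $\mathbb Ef_i^2\le\Lambda$. Given $(\hat f,z_0)$, the vectors $z_if_i$ are i.i.d. Their conditional mean $\bar p$ satisfies $\mathbb E\|\bar p\|^2\le\Lambda^2$. Symmetrization and Cauchy–Schwarz give
$$\mathbb E\|p-\bar p\|\le\frac2d\,\mathbb E\Big(\sum_i\|z_i\|^2f_i^2\Big)^{1/2}\le\frac2d\big(\mathbb E\max_i\|z_i\|^2\big)^{1/2}(d\Lambda)^{1/2}=O(1).$$
The same argument gives $\mathbb E|u^T(p-\bar p)|=O(\sqrt{\log d/d})$. So $\|p\|$ is bounded in probability, and $u^T\bar p\to0$ in probability.

Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. Put $s_i=u^Tz_i/\sqrt{u^T\Sigma u}$ and $a_k=\mathbb E[\hat f(z)\mathrm{He}_k(s)]$. Since $z_0+z_1$ is independent of $z_0-z_1$,
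$$\mathbb E[f_1\mid s_0,s_1]=\sum_ka_k\,\mathrm{He}_k\Big(\frac{s_0+s_1}{\sqrt2}\Big).$$
The Hermite addition formula then gives, for $k\ge1$,
$$\mathbb E[\mathrm{He}_{k-1}(s_0)\,u^T\bar p]=\sqrt{u^T\Sigma u}\;\sqrt k\,2^{-k/2}a_k .$$
The left side tends to zero, because $u^T\bar p$ tends to zero in probability and is bounded in $L^2$. Thus $a_k\to0$ for each $k\ge1$.

Finally,
$$\operatorname{Cov}(\hat f(z),v)=\sum_{k\ge1}a_k\,\mathbb E[g_{\rm src}(s)\mathrm{He}_k(s)].$$
Here $\sum_ka_k^2\le\Lambda$, and the Hermite tails are uniformly small on the compact set $\mathcal G$. So the covariance tends to zero, contradicting (5). ∎

## F Proof of Theorem 5.4

**The learner.** We use unbiased estimates of polynomials of $\Sigma$, in the spirit of Kong and Valiant (2018). Take $k+1$ independent batches of size $n'=\lfloor d/(2k+2)\rfloor$, with sample covariances $M_0,\dots,M_k$. Set
$$x_0=M_0\beta,\qquad x_i=(M_i-I)x_{i-1},\qquad\hat\theta=x_k+\xi/\sqrt d,$$
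where $\xi$ is an independent standard Gaussian vector. The vector $x_0$ is the average of $zv$ over the first batch, so $\hat\theta$ is computable from the data. The learner is equivariant.

For fixed $x\ne0$, the vector $M_ix$ has the law of
$$\gamma\,\Sigma x+\sqrt{\gamma/n'}\,\|\Sigma^{1/2}x\|\,\Sigma^{1/2}(I-ee^T)\xi_i .$$
Here $e$ is the unit vector along $\Sigma^{1/2}x$, $n'\gamma\sim\chi^2_{n'}$, and $\xi_i$ is an independent standard Gaussian vector. Up to an error of mean square $O_k(\|x\|^2/d)$, this equals
$$\Sigma x+\|\Sigma^{1/2}x\|\,\Sigma^{1/2}\xi_i/\sqrt{n'}.$$

Let $h_i(\lambda)=\lambda(\lambda-1)^i$. By induction on $i$, there is a coupling in which
$$x_i=h_i(\Sigma)\beta+\zeta_i+o_{L^2}(1),\tag{15}$$
where $\zeta_i$ is centered Gaussian, is independent of $\beta$, and has covariance of norm $O_k(1/d)$. Indeed, (15) makes $\|\Sigma^{1/2}x_i\|$ concentrate in $L^2$ around a deterministic number $\alpha_i$. We may then take
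$$\zeta_{i+1}=(\Sigma-I)\zeta_i+\alpha_i\Sigma^{1/2}\xi_{i+1}/\sqrt{n'}.$$
The base case follows in the same way from the concentration of $\|\Sigma^{1/2}\beta\|$. The induction also works conditionally on any sequence $\beta$ with $\nu_{\Sigma,\beta}\Rightarrow\varrho$, and so conditionally on almost every $\beta$.

For both spectra, $\beta^T\hat\theta\to\int h_k\,d\varrho\ge1/(k+1)$ in probability. Each batch multiplies the limiting squared norm by at most $4+8(k+1)$. The limiting squared cosine between $\hat\theta$ and $\beta$ is therefore at least
$$\frac{(k+1)^{-2}}{1+(8k+12)^{k+1}}\ge(Ck)^{-k}.$$

**The information bound.** For the first spectrum, let $W=\{i\le m^{-1/(2k)}d\}$. For the second, let $W=\{i\le d/2\}$. In both cases, $h_k(\lambda_i)^2\le4/m$ for $i\in W$. Let $\beta_W$ and $\beta_{W^c}$ be the corresponding coordinate projections, and reveal $\beta_{W^c}$ to the method.

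Compare the law of one model given $\beta$ with the law of $h_k(\Sigma)\beta_{W^c}+\zeta_k+\xi/\sqrt d$, which does not involve $\beta_W$. By the coupling (15) and convexity of relative entropy, their expected relative entropy is at most
$$\frac d2\big(\mathbb E\|h_k(\Sigma)\beta_W\|^2+o(1)\big)\le\frac{2|W|}m+o(d).$$
For the target data, setting $\beta_W$ to zero gives expected relative entropy $\frac n2\mathbb E\|\beta_W\|^2\le|W|/2$.

The models and the target data are independent given $\beta$. So their mutual information with $\beta_W$, given $\beta_{W^c}$, satisfies $\mathcal I\le\frac52|W|+o(d)$.

The Gaussian rate–distortion bound (Cover and Thomas, 2006, Chapter 10) states that estimating $N$ i.i.d. $\mathcal N(0,s^2)$ coordinates from $\mathcal I$ nats of information incurs total mean squared error at least $Ns^2e^{-2\mathcal I/N}$. Here this gives
$$\mathbb E\|\beta-\mathbb E[\beta\mid\text{observations}]\|^2\ge e^{-5}\frac{|W|}d-o(1).$$
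The best target predictor is $x^T\mathbb E[\beta\mid\text{observations}]$, and its excess test error equals the left side. The ratio $|W|/d$ tends to $m^{-1/(2k)}$ for the first spectrum and to $1/2$ for the second, which proves both claims. ∎
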